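# Nonlinear Input-Output Equilibrium, One Coordinate at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

R. Polyak proved that the Extra Pseudo-Gradient (EPG) method converges to a Nonlinear Input-Output Equilibrium (NIOE) with a global Q-linear rate, provided that the cost and consumption operators are Lipschitz continuous and strongly monotone at the equilibrium.

We give a shorter proof under the same assumptions, with a wider range of step lengths and a smaller ratio than in his paper. The usual analysis of the two projections is replaced by one inequality for three real numbers, which is checked by looking at a sign.

We also prove that the NIOE exists and is unique when both operators are continuous and strongly monotone on the whole orthant. Here the intermediate value theorem takes the place of Kakutani's theorem.

## 1. Introduction

Leontief's input-output model describes an economy with $n$ goods by an $n\times n$ matrix $A$. Producing the output $x$ uses up $Ax$ and leaves $(I-A)x$ for consumption. Unit costs and consumption are part of the data.

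Polyak [9] let the unit costs $p(x)$ depend on the output and the consumption $c(\lambda)$ depend on the prices $\lambda$. He called $y^*=(x^*;\lambda^*)\in\Omega=\mathbb R^n_+\times\mathbb R^n_+$ a Nonlinear Input-Output Equilibrium if

$$x^*\in\operatorname{Argmin}\{(p(x^*),x)\mid (I-A)x\ge c(\lambda^*),\ x\ge0\},\tag{1.1}$$

$$\lambda^*\in\operatorname{Argmax}\{(c(\lambda^*),\lambda)\mid (I-A)^T\lambda\le p(x^*),\ \lambda\ge0\}.\tag{1.2}$$

To compute it he used the EPG method, which is Korpelevich's extragradient method [7] applied on $\Omega$. We take the main result of [9] to be its Theorem 7, on the rate and complexity of EPG. We also reprove the theorems of [9] on existence and uniqueness (Theorem 4) and on convergence for merely monotone operators (Theorem 6).

Linear convergence of the extragradient method for strongly monotone Lipschitz problems is classical (see Tseng [11]), and recent work relaxes the Lipschitz condition [4]. The proofs go through Korpelevich's estimate for one step, which is (4.2) below (see [2, Section 12.1]).

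The shortest derivations known to us follow the scheme of Huang and Zhang [5, Section 2.1]. A variational inequality is written for each of the two projections, and both are converted into squared distances. This leaves cross terms containing the new iterate. They are split, and then bounded by the Cauchy–Schwarz and Young inequalities. The proof in [9], which is used again in [10], is a longer variant.

Our purpose is to show that on $\Omega$ these steps can be omitted. A scalar inequality, Lemma 1, bounds the new error by an expression that does not contain the new iterate. Expanding this expression gives Korpelevich's estimate. The estimate is not new, and our contribution is its proof. The closest earlier statement we know is Nemirovski's lemma on two proximal steps from a common point [8, Lemma 3.1].

The existence theorem is a case of Karamardian's theorem on strongly monotone complementarity problems [6]. Crouzeix [1] has given an elementary existence proof for monotone variational inequalities on compact sets, so we claim no priority for avoiding fixed point theorems. We work directly on the orthant and add one coordinate at a time. This device is familiar from univalence theorems [3] and linear complementarity [12].

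Section 2 contains the assumptions and the scalar inequality. Section 3 treats existence and uniqueness. In Section 4 we estimate one EPG step and deduce convergence, and in Section 5 we obtain the rate and the complexity bound. We close with remarks on the scope of the argument. No result of [9] is used.

## 2. Preliminaries

Throughout, $A$ is any real $n\times n$ matrix and $p,c:\mathbb R^n_+\to\mathbb R^n$. Unlike [9], we do not require $A$ to be productive or the values of $p$ and $c$ to be nonnegative (see Remark 2). Norms are Euclidean, and $[u]_+$ is the vector with components $\max\{u_i,0\}$.

For $y=(x;\lambda)$ and $y'=(x';\lambda')$ in $\Omega$ consider the inequalities

$$(p(x)-p(x'),x-x')\ge\alpha\|x-x'\|^2,\qquad (c(\lambda)-c(\lambda'),\lambda-\lambda')\le-\beta\|\lambda-\lambda'\|^2.\tag{2.1}$$

The operators $p$ and $c$ are called

- *monotone* if (2.1) holds for all $y,y'$ with $\alpha=\beta=0$;
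- *strongly monotone* if it holds for all $y,y'$ with some $\alpha,\beta>0$;
- *strongly monotone at $y^*$* if it holds for $y'=y^*$ and all $y$ with some $\alpha,\beta>0$.

The pseudo-gradient is the operator

$$g(y)=\big((I-A)^T\lambda-p(x);\ c(\lambda)-(I-A)x\big).$$

The terms containing $I-A$ cancel in $(g(y)-g(y'),y-y')$. Therefore (2.1) implies

$$(g(y)-g(y'),y-y')\le-\gamma\|y-y'\|^2,\qquad\gamma=\min\{\alpha,\beta\}.\tag{2.2}$$

As in [9], the Lipschitz condition is that for some $L>0$

$$\|g(y)-g(y')\|\le L\|y-y'\|\qquad\forall y,y'\in\Omega.\tag{2.3}$$

The following lemma is the only estimate for the projection that we need.

**Lemma 1.** *For $a,b\in\mathbb R^m$ and $z\in\mathbb R^m_+$,*

$$\|[b]_+-z\|^2+\|b-[a]_+\|^2\le\|b-z\|^2+\|b-a\|^2.\tag{2.4}$$

*Proof.* Both sides are sums over the coordinates, so we may take $m=1$.

If $b\ge0$, the first terms on the two sides are equal, and $[a]_+$ is at least as close to $b$ as $a$ is.

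If $b<0$, the left side is either $z^2+b^2$ or $z^2+(b-a)^2$. In both cases (2.4) follows from $z^2+b^2\le(b-z)^2$. □

## 3. Existence and uniqueness of NIOE

We first write the definition of the NIOE in coordinates. This is a form of [9, Theorem 3].

**Lemma 2.** *A point $y\in\Omega$ is an NIOE if and only if for every $i$*

$$g_i(y)\le0,\qquad y_i\,g_i(y)=0.\tag{3.1}$$

*For any $t>0$ this is equivalent to $y=[y+tg(y)]_+$.*

*Proof.* With $y^*=y$, problems (1.1) and (1.2) are dual linear programs. The inequality $g(y)\le0$ says that $x$ and $\lambda$ are feasible. By the duality theorem of linear programming, feasible $x$ and $\lambda$ are both optimal exactly when their objective values agree. The difference of these values is

$$(c(\lambda),\lambda)-(p(x),x)=\sum_i y_i\,g_i(y),$$

and this sum of nonpositive terms vanishes exactly when each term does.

Finally, both (3.1) and $y_i=[y_i+tg_i(y)]_+$ say that $g_i(y)=0$ if $y_i>0$, and that $g_i(y)\le0$ if $y_i=0$. □

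The next theorem is [9, Theorem 4]. The later sections do not depend on it.

**Theorem 1.** *If $p$ and $c$ are continuous and strongly monotone, there is exactly one NIOE.*

*Proof.* Let $g:\mathbb R^m_+\to\mathbb R^m$ be any continuous operator that satisfies (2.2) for all pairs, with $\gamma>0$. We show that the system (3.1) has exactly one solution in $\mathbb R^m_+$.

If $y$ and $y'$ both satisfy (3.1) for an index $i$, then

$$(g_i(y)-g_i(y'))(y_i-y_i')=-g_i(y)y_i'-g_i(y')y_i\ge0.\tag{3.2}$$

Summing over $i$ and comparing with (2.2) gives uniqueness.

For existence we use induction on $m$, the case $m=0$ being trivial. Fix the last coordinate at $\tau\ge0$. The first $m-1$ components of $g$, as functions of the first $m-1$ variables, are continuous and satisfy (2.2). Hence there is a point $y(\tau)\in\mathbb R^m_+$ with last coordinate $\tau$ that satisfies (3.1) for all $i<m$.

Put $h(\tau)=g_m(y(\tau))$. From (2.2) and (3.2) we get

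$$\gamma(\tau-\sigma)^2\le\gamma\|y(\tau)-y(\sigma)\|^2\le(h(\sigma)-h(\tau))(\tau-\sigma).\tag{3.3}$$

Thus $h$ is decreasing and $h(\tau)\le h(0)-\gamma\tau$. For $\sigma,\tau\in[0,T]$ the right side of (3.3) is then at most $(h(0)-h(T))|\tau-\sigma|$. So $y(\tau)$ is continuous, and therefore so is $h$.

If $h(0)\le0$, then $y(0)$ is a solution. Otherwise the intermediate value theorem gives $\tau>0$ with $h(\tau)=0$, and $y(\tau)$ is a solution. □

## 4. The Extra Pseudo-Gradient method

Starting from any $y_0\in\Omega$, the EPG method with step length $t>0$ computes

$$\hat y_s=[y_s+tg(y_s)]_+,\qquad y_{s+1}=[y_s+tg(\hat y_s)]_+.\tag{4.1}$$

**Lemma 3.** *Let $y^*$ be an NIOE. Assume (2.3), and assume (2.2) with some $\gamma\ge0$ for $y'=y^*$ and all $y\in\Omega$. Then*

$$\|y_{s+1}-y^*\|^2\le\|y_s-y^*\|^2-(1-t^2L^2)\|y_s-\hat y_s\|^2-2\gamma t\|\hat y_s-y^*\|^2.\tag{4.2}$$

*Proof.* Apply Lemma 1 with $a=y_s+tg(y_s)$, $b=y_s+tg(\hat y_s)$ and $z=y^*$, and expand the first two squares:

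$$\begin{aligned}\|y_{s+1}-y^*\|^2&\le\|b-y^*\|^2-\|b-\hat y_s\|^2+\|b-a\|^2\\&=\|y_s-y^*\|^2-\|y_s-\hat y_s\|^2+2t(g(\hat y_s),\hat y_s-y^*)+t^2\|g(\hat y_s)-g(y_s)\|^2.\end{aligned}$$

The last term is at most $t^2L^2\|y_s-\hat y_s\|^2$ by (2.3). The inner product is at most $-\gamma\|\hat y_s-y^*\|^2$ by (2.2), because $(g(y^*),\hat y_s-y^*)\le0$ by (3.1). □

Korpelevich's compactness argument now gives [9, Theorem 6].

**Theorem 2.** *Let $p$ and $c$ be monotone, let (2.3) hold, and suppose that an NIOE exists. Then for $0<t<L^{-1}$ the EPG sequence $\{y_s\}$ converges to an NIOE.*

*Proof.* Inequality (4.2) holds with $\gamma=0$ for every NIOE $y^*$. Hence $\|y_s-y^*\|$ is nonincreasing and $y_s-\hat y_s\to0$. In particular, the sequence has a cluster point $\bar y\in\Omega$.

By continuity $\bar y=[\bar y+tg(\bar y)]_+$, so $\bar y$ is an NIOE. Then $\|y_s-\bar y\|$ is nonincreasing and has a subsequence tending to zero. Therefore $y_s\to\bar y$. □

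## 5. Rate of convergence and complexity

We now prove the main theorem. Let $\varkappa=\gamma L^{-1}$.

**Theorem 3.** *Let $p$ and $c$ be strongly monotone at an NIOE $y^*$, and let (2.3) hold. Then the EPG method has the following properties.*

*(1) For $0<t<L^{-1}$ we have $\|y_{s+1}-y^*\|\le q(t)\|y_s-y^*\|$, where*

$$q(t)=\left(1-\frac{\mu\nu}{\mu+\nu}\right)^{1/2}\in(0,1),\qquad\mu=1-t^2L^2,\quad\nu=2\gamma t.\tag{5.1}$$

*(2) For $t=(2L)^{-1}$ we have $q(t)^2=1-3\varkappa/(3+4\varkappa)$. In particular, if $\varkappa\le3/4$, then*

$$\|y_{s+1}-y^*\|\le\sqrt{1-0.5\varkappa}\,\|y_s-y^*\|.\tag{5.2}$$

*(3) Suppose, as in [9], that $p$ and $c$ can be evaluated in $O(n^2)$ operations. Then for $t=(2L)^{-1}$ and a fixed initial distance $\|y_0-y^*\|$, the number of operations needed to reach $\|y_s-y^*\|\le\varepsilon$ is*

$$O(n^2\varkappa^{-1}\ln\varepsilon^{-1}).\tag{5.3}$$

*Proof.* (1) Put $u=y_s-\hat y_s$ and $v=\hat y_s-y^*$. The amount subtracted in (4.2) is

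$$\mu\|u\|^2+\nu\|v\|^2=\frac{\mu\nu\|u+v\|^2+\|\mu u-\nu v\|^2}{\mu+\nu}\ge\frac{\mu\nu}{\mu+\nu}\|y_s-y^*\|^2.$$

Also $0<\mu\nu/(\mu+\nu)<\mu<1$.

(2) Substitute $\mu=3/4$ and $\nu=\varkappa$.

(3) Conditions (2.2) and (2.3) force $\varkappa\le1$, so $q^2\le1-3\varkappa/7\le e^{-3\varkappa/7}$. Hence the accuracy $\varepsilon$ is reached as soon as

$$s\ge\frac{14}{3\varkappa}\ln\frac{\|y_0-y^*\|}{\varepsilon}.$$

Each step evaluates $g$ twice and costs $O(n^2)$ operations. □

**Remark 1.** Theorem 3 contains [9, Theorem 7], which has $t<(\sqrt2L)^{-1}$ in part (1) and $\varkappa\le0.5$ in part (2). The endpoint $\varkappa=0$ allowed there is (4.2) with $\gamma=0$. The ratio computed in [9] is (5.1) with $1-2t^2L^2$ in place of $\mu$, so it is larger than ours.

**Remark 2.** There is a reason for letting $c$ take negative values. Strong monotonicity at $y^*$ gives $c_1(\lambda^*+\tau e_1)\le c_1(\lambda^*)-\beta\tau$ for all $\tau>0$. This is incompatible with the convention of [9] that $c\ge0$ on the whole orthant.

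Nonnegative consumption is still covered by the proof. Lemma 1 with $a=y^*+tg(y^*)$, $b=y_s+tg(y_s)$ and $z=[a]_+=y^*$ gives

$$\|\hat y_s-y^*\|\le\|y_s-y^*+t(g(y_s)-g(y^*))\|,\tag{5.4}$$

which is at most $2\|y_s-y^*\|$ when $t<L^{-1}$. By induction on $s$, Theorem 3 therefore needs (2.1), with $y'=y^*$, only for $\|y-y^*\|\le2\|y_0-y^*\|$. This admits, for example, $c_i(\lambda)=e^{-\lambda_i}$.

## 6. Concluding remarks

The proof of the main theorem consists of a sign check, one expansion of squares and the identity in Section 5.

Lemma 1 also covers the Pseudo-Gradient Projection method, whose next iterate is $\hat y_s$. Assume (2.2) and (2.3) at $y'=y^*$ only. Squaring (5.4) then gives the ratio $(1-2\gamma t+t^2L^2)^{1/2}$ of [9, Theorem 5]. This is the computation made in [9], and we claim no simplification of it.

Inequality (2.4) remains true for the projection $P$ on any nonempty closed convex set, with $z$ in that set. Indeed, its right side minus its left side equals

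$$\|(a-Pa)-(b-Pb)\|^2+2(b-Pb,\,Pb-z)+2(a-Pa,\,Pa-Pb),$$

and the last two terms are nonnegative by the variational characterization of $P$. That verification is the classical argument rearranged. The reduction to a sign check, like the induction in Theorem 1, uses the fact that $\Omega$ is a product of half-lines.

## References

[1] Crouzeix J.-P., An elementary proof of the existence of solutions of a monotone variational inequality in the finite-dimensional case. *J. Optim. Theory Appl.* 168 (2016), doi:10.1007/s10957-015-0760-6

[2] Facchinei F. and Pang J.-S., *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer (2003)

[3] Gale D. and Nikaido H., The Jacobian matrix and global univalence of mappings. *Math. Ann.* 159, 81–93 (1965)

[4] Greenberg E. and Loizou N., Extragradient and past extragradient methods for $(L_0,L_1)$-Lipschitz variational inequalities. arXiv:2610.16886 (2026)

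[5] Huang K. and Zhang S., A unifying framework of accelerated first-order approach to strongly monotone variational inequalities. arXiv:2103.15270 (2021)

[6] Karamardian S., The nonlinear complementarity problem with applications, Part 1. *J. Optim. Theory Appl.* 4, 87–98 (1969)

[7] Korpelevich G., The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody* 12, 747–756 (1976)

[8] Nemirovski A., Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.* 15, 229–251 (2004)

[9] Polyak R., Nonlinear input-output equilibrium. In *Nonlinear Analysis and Optimization*, Contemporary Mathematics 659, AMS (2016)

[10] Polyak R., Finding nonlinear production-consumption equilibrium. arXiv:2204.04496 (2022)

[11] Tseng P., On linear convergence of iterative methods for the variational inequality problem. *J. Comput. Appl. Math.* 60, 237–252 (1995)

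[12] Van der Heyden L., A variable dimension algorithm for the linear complementarity problem. *Math. Programming* 19, 328–346 (1980)
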